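\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbf{D}}
\newcommand{\tr}{\mathbf{trace}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Rbb}{\mathbb{R}}

\title{On certifying exactness in sparse regression via a rank-one perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Dong (``\textit{On the exact recovery of sparse signals via conic
relaxations}'', 2016), which determines when a prescribed support is optimal in the semidefinite relaxation of Dong, Chen
and Linderoth. The original proof solves the optimality conditions of a primal-dual pair of semidefinite programs. Ours
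needs no semidefinite duality theorem. The certificate is read off from the slope of a convex function of one variable,
and a rank-one perturbation shows that it is valid. All degenerate cases are covered. We also reduce Dong's comparison
with the relaxation of Pilanci, Wainwright and El Ghaoui to one matrix identity.
\end{abstract}

\section{Sparse ridge regression and two of its relaxations}

Given a design matrix $X\in\Rbb^{n\times p}$ with columns $X_1,\dots,X_p$, a response $y\in\Rbb^n$ and a weight $\rho>0$,
sparse ridge regression asks for the best regularized fit that uses at most $k$ columns,
\begin{equation}
\nu_{\ell0}:=\min_{\beta}\ \ \frac12\|X\beta-y\|_2^2+\frac\rho2\|\beta\|_2^2,\ \ s.t.\ \ \|\beta\|_0\le k.
\tag{$\ell_0$}
\end{equation}
We write $e$ for the all-ones vector and $\D(z)$ for the diagonal matrix with diagonal $z$. Pilanci, Wainwright and
El Ghaoui \cite{PWG} encoded the support by a binary vector $z$ and relaxed it to the unit cube, obtaining
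\begin{equation}\label{PWG}
\nu_{PWG}:=\min_{t\in\Rbb,\ z\in[0,1]^p}\ \ \frac t2,\ \ s.t.\ \
\begin{bmatrix}t&y^T\\ y&I_n+\rho^{-1}X\D(z)X^T\end{bmatrix}\succeq0,\ \ e^Tz\le k.
\tag{$SDP_{PWG}$}
\end{equation}

The authors of \cite{DCL} instead introduced a symmetric matrix $B$ that stands for $\beta\beta^T$. Let $\Kcal$ be the
convex set of triples $(b,B,z)$ with
\[
B\succeq bb^T,\qquad P_i:=\begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0,\quad i=1,\dots,p.
\]
The cardinality constrained version of their relaxation, as studied in \cite{Dong}, is
\begin{equation}\label{DCL}
\begin{aligned}
\nu_{DCL}:=\min\ \ &F(b,B):=\frac12\left\langle X^TX+\rho I_p,\,B\right\rangle-y^TXb+\frac12y^Ty\\
s.t.\ \ &(b,B,z)\in\Kcal,\quad e^Tz\le k.
\end{aligned}\tag{$SDP_{DCL}$}
\end{equation}
The affine function $F$ is nonnegative on $\Kcal$, since
\begin{equation}\label{eq:F}
2F(b,B)=\|Xb-y\|_2^2+\rho\,\tr(B)+\left\langle X^TX,\,B-bb^T\right\rangle .
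\end{equation}

Both relaxations have other descriptions. The first is equivalent to the perspective relaxation \cite{DCL,XD}. The second
is known as the optimal perspective relaxation, and \cite{HGA} relates it to Shor's relaxation. The authors of \cite{HNTW}
eliminate $z$ by means of a single cone constraint and compute the dual cone; related relaxations are studied in \cite{CL}.

This note gives new proofs of the two results established in \cite{Dong}. The comparison of optimal values comes first.
Section \ref{sec:cert} treats the main theorem, a certificate of exactness for (\ref{DCL}). Neither proof relies on
a result from the papers just mentioned.

\begin{proposition}[Proposition 1 in \cite{Dong}]\label{prop}
$\nu_{\ell0}\ge\nu_{DCL}\ge\nu_{PWG}$.
\end{proposition}
\begin{proof}
If $\|\beta\|_0\le k$ and $z$ indicates the support of $\beta$, then $(\beta,\beta\beta^T,z)$ is feasible in (\ref{DCL})
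with the same value as $\beta$. This gives the first inequality.

Now let $(b,B,z)$ be feasible in (\ref{DCL}). As $B_{ii}\ge b_i^2$, we may replace each $z_i$ by $\min\{z_i,1\}$.
With $r=y-Xb$ and $t=\|r\|_2^2+\rho\,\tr(B)$,
\[
\begin{bmatrix}t&y^T\\ y&I_n+\rho^{-1}X\D(z)X^T\end{bmatrix}
=\begin{bmatrix}r^T\\ I_n\end{bmatrix}\begin{bmatrix}r&I_n\end{bmatrix}
+\frac1\rho\sum_{i=1}^p\begin{bmatrix}0&\rho\\ X_i&0\end{bmatrix}P_i\begin{bmatrix}0&\rho\\ X_i&0\end{bmatrix}^T\succeq0 .
\]
So $(t,z)$ is feasible in (\ref{PWG}), and $t/2\le F(b,B)$ by (\ref{eq:F}).
\end{proof}

\section{The exactness certificate}\label{sec:cert}

For $S\subseteq\{1,\dots,p\}$, let $X_S$ consist of the columns indexed by $S$, and put
$M:=(I_n+\rho^{-1}X_SX_S^T)^{-1}$. The criterion for exactness of (\ref{PWG}) in \cite[Corollary 2]{PWG} asks for a
threshold $\mu\ge0$ with $|X_i^TMy|>\mu$ on $S$ and $|X_i^TMy|\le\mu$ off $S$. Dong found the following counterpart
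for (\ref{DCL}).

\begin{theorem}[Theorem 2 in \cite{Dong}]\label{thm}
Suppose $|S|=k$. Let $z^*$ be the indicator vector of $S$, and let $b^*$ minimize $\|X\beta-y\|_2^2+\rho\|\beta\|_2^2$
among the vectors that vanish off $S$. The point $(b^*,b^*b^{*T},z^*)$ solves (\ref{DCL}) if and only if some
$\tilde d\in\Rbb^p_+$ and $\tilde\lambda\in\Rbb_+$ satisfy
\begin{align}
&\rho^{-1}X^TX+I_p-\D(\tilde d)\succeq0,\label{c1}\\
&\tilde\lambda=\tilde d_i\left(X_i^TMy\right)^2,\qquad\forall i\in S,\label{c2}\\
&\tilde\lambda\tilde d_i\ge\left(X_i^TMy\right)^2,\qquad\forall i\notin S.\label{c3}
\end{align}
\end{theorem}

The only earlier proof known to us is the one in \cite{Dong}. It forms the dual semidefinite program and invokes strong
duality to obtain $2p+2$ dual variables. It then eliminates $p+1$ of them through matrix complementarity conditions and a
block factorization, and ends with two applications of the Sherman--Morrison--Woodbury formula.

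The proof in the appendix avoids these steps. Expanding the objective around $b^*$ gives an identity from which
sufficiency is immediate. For necessity only one number has to be produced, namely a slope of the optimal value as a
function of the budget $k$. This number determines $\tilde d$ if we ask for equality in (\ref{c2}) and (\ref{c3}). Given
any vector $u$, we then exhibit a nearby point of $\Kcal$, with $B=bb^T+\epsilon uu^T$, at which the identity reduces to
the quadratic form of (\ref{c1}) at $u$, to first order in $\epsilon$.

\begin{remark}
What we contribute is the necessity argument, and its ingredients have precedents. Obtaining a scalar multiplier from a
value function is classical \cite{Rock}. The formula for $\tilde d$ in terms of $\tilde\lambda$ appears in
\cite[Section 3.1]{Dong}, where it is deduced from the theorem and used for bisection. Our test points satisfy
$b_i=w_iB_{ii}$ for a fixed vector $w$. This is the lifted form of $\beta_i\in\{0,1/w_i\}$, in the spirit of the Max-Cut
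interpretation in \cite{DCL}. Testing a matrix inequality by raising the rank by one is familiar from low-rank
semidefinite programming \cite{JBAS}. The sufficiency half is the usual weak duality computation, with the diagonal
splitting of \cite{DCL}.
\end{remark}

\begin{remark}
As observed in \cite{Dong}, the threshold criterion of \cite{PWG} yields a certificate. One may take
$\tilde\lambda=\mu^2$, with $\tilde d_i=\mu^2(X_i^TMy)^{-2}$ on $S$ and $\tilde d_i=1$ off $S$. Then (\ref{c2}) and
(\ref{c3}) hold, and so does (\ref{c1}) because $\D(\tilde d)\preceq I_p$.
\end{remark}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Put $A=\rho^{-1}X^TX+I_p$, $r=y-Xb^*$ and $a=\rho^{-1}X^Tr$. The normal equations for $b^*$ say that $b_i^*=a_i$ for
$i\in S$. Hence $y=r+\rho^{-1}X_SX_S^Tr$, so $r=My$ and $X_i^TMy=\rho a_i$. With $d=\tilde d$ and
$\lambda=\tilde\lambda/\rho^2$, conditions (\ref{c1})--(\ref{c3}) read
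\begin{equation}\label{cert}
A\succeq\D(d),\qquad \lambda=d_ia_i^2\quad(i\in S),\qquad \lambda d_i\ge a_i^2\quad(i\notin S).
\end{equation}

For $(b,B,z)\in\Kcal$ let $H=(B-bb^T)+(b-b^*)(b-b^*)^T\succeq0$. Since $Ab^*-\rho^{-1}X^Ty=b^*-a$, expanding around
$b^*$ gives
\[
\Delta:=\frac2\rho\left(F(b,B)-F(b^*,b^*b^{*T})\right)
=\langle A,H\rangle+2(b^*-a)^T(b-b^*)=\langle A,H\rangle-2\sum_{i\notin S}a_ib_i .
\]
We have $H_{ii}=B_{ii}-2a_ib_i+a_i^2$ on $S$, $H_{ii}=B_{ii}$ off $S$, and $|S|=k$. So whenever $\lambda=d_ia_i^2$ for
all $i\in S$,
\begin{equation}\label{id}
\begin{aligned}
\Delta+\lambda(e^Tz-k)=\langle A-\D(d),H\rangle
&+\sum_{i\in S}d_i\left(B_{ii}-2a_ib_i+a_i^2z_i\right)\\
&+\sum_{i\notin S}\left(d_iB_{ii}-2a_ib_i+\lambda z_i\right).
\end{aligned}
\end{equation}

\textit{Sufficiency.} Let $d\ge0$ and $\lambda\ge0$ satisfy (\ref{cert}). Each term on the right of (\ref{id}) is then the
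inner product of $H$ or $P_i$ with a positive semidefinite matrix, and so is nonnegative. Thus
$\Delta\ge\lambda(k-e^Tz)\ge0$ at every feasible point, and the feasible point $(b^*,b^*b^{*T},z^*)$ is optimal.

\textit{Necessity.} Let $(b^*,b^*b^{*T},z^*)$ be optimal. If $k=0$, then $(\lambda,d)=(\|a\|_2^2,e)$ satisfies
(\ref{cert}). If $a$ vanishes off $S$, then $(\lambda,d)=(0,0)$ does. Assume that neither is the case.

The function $v(s)=\inf\{\Delta:(b,B,z)\in\Kcal,\ e^Tz\le s\}$ is finite on $[0,\infty)$, because $0\in\Kcal$ and $F\ge0$
on $\Kcal$. It is nonincreasing, it is convex because $\Kcal$ is convex and $\Delta$ is affine, and $v(k)=0$ by optimality.
Let $-\lambda\le0$ be the slope of a supporting line at the interior point $k$. Then $\Delta\ge v(e^Tz)\ge-\lambda(e^Tz-k)$,
that is,
\begin{equation}\label{slope}
\Delta+\lambda(e^Tz-k)\ge0\quad\text{on all of }\Kcal .
\end{equation}
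Here $\lambda>0$. Otherwise (\ref{slope}) at the points $(\beta,\beta\beta^T,e)$ would make $b^*$ an unconstrained
minimizer of $F(\beta,\beta\beta^T)$, whereas the gradient there is $\rho(b^*-a)\ne0$. Also $a_i\ne0$ for $i\in S$.
Otherwise $b_i^*=0$, and lowering $z_i^*$ to $0$ would give a point of $\Kcal$ at which the left side of (\ref{slope})
is $-\lambda$.

We may therefore define
\[
w_i=\begin{cases}1/a_i,&i\in S,\\ a_i/\lambda,&i\notin S,\end{cases}\qquad\qquad d_i=\lambda w_i^2\ge0 .
\]
The last two conditions in (\ref{cert}) hold with equality, and (\ref{id}) and (\ref{slope}) combine to
\begin{equation}\label{key}
\langle A-\D(d),H\rangle+\lambda\sum_{i=1}^p\left(w_i^2B_{ii}-2w_ib_i+z_i\right)\ge0\quad\text{on all of }\Kcal .
\end{equation}

Fix $u\in\Rbb^p$, and for each $i$ consider the scalar equation
\[
b_i=w_i\left(b_i^2+\epsilon u_i^2\right).
\]
At $\epsilon=0$ it has the root $b_i^*$, which is simple because $1-2w_ib_i^*=\pm1$. So for small $\epsilon>0$ it has a
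real root $b_i=b_i^*+O(\epsilon)$. With this $b$, set
\[
B=bb^T+\epsilon uu^T,\qquad z_i=w_i^2B_{ii}.
\]
Then $b_i=w_iB_{ii}$, so $P_i=B_{ii}\,(w_i,1)^T(w_i,1)\succeq0$ and $(b,B,z)\in\Kcal$. Every term of the sum in (\ref{key})
vanishes, while $H=\epsilon uu^T+O(\epsilon^2)$. Dividing (\ref{key}) by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$u^T(A-\D(d))u\ge0$. As $u$ was arbitrary, $A\succeq\D(d)$, which is the remaining condition in (\ref{cert}).
\end{proof}

\end{document}
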